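# Minimax without Utilities in Stochastic Games with Incomplete Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that acts against an adversary is often given only a partial order on outcomes, although its strategies produce lotteries over them. We ask how these lotteries must be compared if the minimax theorem is to hold without utilities, and how hard equilibria then are to compute. We consider two-player stochastic games with finitely many outcomes, such as those defined by preferences over LTL$_f$ goals, in which the players compare lotteries in exactly opposite ways. Among the comparison rules that depend only on the order, are continuous, and break ties in favor of improvements, we prove that exactly one gives every one-shot game an equilibrium: prefer the lottery that is more likely to yield the better outcome. Under this rule, all games have approximate equilibria, terminating games have exact ones, and each exact equilibrium solves a constant-sum game whose payoff is a rank. Nevertheless, every bimatrix game has precisely the equilibria of some game with opposite incomplete preferences. For acyclic games, computing an $\varepsilon$-equilibrium is PPAD-complete, even with turn-based moves, totally ordered outcomes and inverse-polynomial $\varepsilon$. Acyclic games admit a polynomial-time approximation scheme when the order has bounded width. Under the exponential time hypothesis for PPAD, they admit none for unbounded width.

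## 1 Introduction

An autonomous system in a hostile environment can be trusted only if its decisions follow from the preferences it was given. Users can usually say that one goal is better than another. They can rarely say by how much, and they leave many pairs uncompared. A planner that fills these gaps with numbers lets the numbers decide the strategy.

We study this difficulty in two-player stochastic games on graphs with opposite, possibly incomplete, preferences over temporal goals. Kulkarni, Fu, and Topcu (2025) posed the synthesis problem for these games. Their plan was to compare strategy profiles without utilities, summarize the comparison by a scalar *rank* that makes the game constant-sum, and obtain an equilibrium by solving the scalar game. Their worst-case comparison and their rank do not achieve this in general (Example 1). We determine how much of the plan can be achieved.

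There are two obstacles. First, an order on outcomes does not say how to compare lotteries. Stochastic dominance (Fishburn 1978; Rahmani, Kulkarni, and Fu 2024) leaves so much undecided that the solution for any strictly monotone utility is an equilibrium; see also Bade (2005). More decisive comparisons that are not expected utilities can destroy equilibria (Crawford 1990). The ordinal minimax theorem of Brandt, Brill, and Suksompong (2016) avoids lotteries and concerns sets of actions.

Second, it is not clear that opposition helps without utilities. For expected-utility players, strictly competitive games are rescaled zero-sum games (Adler, Daskalakis, and Papadimitriou 2009), so linear programming solves them. That argument needs the utilities.

The rule that emerges from our analysis is *pairwise comparison*, which prefers the lottery more likely to give the better outcome (Blyth 1972). Comparisons of this kind underlie learning from pairwise feedback (Dudík et al. 2015; Munos et al. 2024). The rule is a special case of skew-symmetric bilinear utility, for which Fishburn and Rosenthal (1986) proved that finite normal-form games have equilibria. Fishburn (1982), Blavatskyy (2006), and Brandl and Brandt (2020) characterize it under convexity and symmetry assumptions that already provide a bilinear representation. We make neither assumption.

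**Contributions.** Our results are as follows.

1. **Scalar metric.** We measure rank relative to the lottery that the play itself produces. The two players' ranks sum to one for every partial order, and equilibria are the saddle points of their own rank. Approximate equilibria always exist, and exact ones exist in terminating games (Theorem 1).

2. **Uniqueness.** Our main theorem is a converse. For players who compare lotteries in opposite ways, pairwise comparison is the only ordinal, continuous and responsive rule under which all one-shot games have equilibria (Theorem 2). This also holds for rules defined only on total orders.

3. **Universality.** Under this rule, every bimatrix game is a game with opposite incomplete preferences. Exact equilibria coincide, and approximation errors differ by a factor of 16 (Theorem 3).

4. **Complexity.** Approximate synthesis in acyclic games is PPAD-complete, even for turn-based games with totally ordered outcomes (Theorem 4). For fixed accuracy, it takes polynomial time if the order has bounded width. Under the exponential time hypothesis for PPAD, the bound on the width cannot be dropped (Theorem 5).

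## 2 Preliminaries

**Notations.** A *lottery* is a probability distribution on a finite set $O$, and $\mathcal D(O)$ is the set of lotteries. We identify $o\in O$ with its point mass, so lotteries are vectors in $\mathbb R^O$. A partial order on $O$ is written $\trianglerighteq$, with strict part $\triangleright$. A *chain* is a totally ordered set. The *width* of $O$ is the largest number of pairwise incomparable elements.

### 2.1 Game Model

**Definition 1.** A *game* consists of a finite state set $S$, an initial state, finite action sets $A_1,A_2$ for players P1 and P2, a transition function $T:S\times A_1\times A_2\to\mathcal D(S)$, a finite partially ordered set $O$ of *outcomes*, and a Borel map from plays to $O$.

A strategy maps each history of states and actions to a distribution on actions. By Kuhn's theorem, a private random choice among finitely many strategies is again a strategy. A profile $(\pi_1,\pi_2)$ induces a lottery $\mu(\pi_1,\pi_2)\in\mathcal D(O)$.

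A game is *terminating* if, under every profile, the play almost surely reaches a terminal state, whose label is the outcome. It is *acyclic* if, in addition, the nonterminal states form no cycle. It is *turn-based* if at most one player has a choice at each state. A *one-shot* game is a finite matrix of lotteries. In computational statements, games are given explicitly with rational probabilities.

### 2.2 Preferences over Temporal Goals

A preference over LTL$_f$ formulas (De Giacomo and Vardi 2013) can be compiled into an automaton with a preorder on its states (Rahmani, Kulkarni, and Fu 2024). The product of a game graph with this automaton fits Definition 1. The outcome of a finite play is the indifference class of its last automaton state, and infinite plays receive a designated outcome. Conversely, any partial order on terminal labels is a preference over the goals "eventually $o$." We therefore work directly with $O$.

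### 2.3 Known Results

We use four published facts.

- **(F1)** A finite zero-sum concurrent stochastic game with a bounded Borel payoff has a value (Martin 1998; Maitra and Sudderth 1998).
- **(F2)** Let $g$ be a self-map of a simplex that is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding $x$ with $\|g(x)-x\|_1\le\eta$ is in PPAD (Etessami and Yannakakis 2010).
- **(F3)** For some constant $\rho\in(0,1)$, the following problem is PPAD-hard. Given $M\in[-1,1]^{m\times m}$ and $c\in[-1,1]^m$, find $p\in[0,1]^m$ with $(Mp+c)_i\,(t-p_i)\le\rho$ for all $i$ and all $t\in[0,1]$. This is the hardness of approximate equilibria in two-action polymatrix games (Rubinstein 2018).
- **(F4)** Under the exponential time hypothesis for PPAD, there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-Nash equilibrium of an $N\times N$ bimatrix game with payoffs in $[0,1]$ takes time $N^{\log^{1-o(1)}N}$ (Rubinstein 2016).

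## 3 Problem Formulation

We first explain why the existing solution concept needs to be replaced.

**Example 1.** In Kulkarni, Fu, and Topcu (2025), each player judges a profile by its own worst possible outcomes. Take the order $4\triangleright3\triangleright2\triangleright1$ and the one-shot game
$$\begin{pmatrix}4&1\\2&3\end{pmatrix}.$$
P1's only best response is row 1 against column 1, and row 2 against every other mixed action. P2's only best response is column 2 against row 1, and column 1 against row 2. Hence there is no equilibrium.

Their rank counts the layers of maximal elements that are removed before an outcome becomes maximal. If $a\triangleright b$ and $c$ is incomparable with both, the two players' ranks sum to $1$ at $a$ and to $0$ at $c$. So this rank is not constant-sum.

We therefore treat the comparison of lotteries as the unknown.

**Definition 2 (Comparison rule).** A *rule* assigns to every finite partially ordered set $O$ an asymmetric relation $\succ$ on $\mathcal D(O)$. We write $p\succsim q$ if $q\succ p$ is false. Neither relation needs to be transitive.

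P1 prefers $p$ to $q$ if $p\succ q$, and P2 does so if $q\succ p$.

**Definition 3 (Equilibrium).** A profile $(\pi_1,\pi_2)$ is an *equilibrium* if
$$\mu(\pi_1,\pi_2')\succsim\mu(\pi_1,\pi_2)\succsim\mu(\pi_1',\pi_2)\qquad\text{for all }\pi_1',\pi_2'.$$
A rule has the *minimax property* if every one-shot game has an equilibrium.

**Definition 4 (Axioms).** We consider three requirements on a rule.

- **(A1) Ordinality.** For every order embedding $\iota:O\to O'$, we have $p\succ q$ if and only if $\iota p\succ\iota q$.
- **(A2) Continuity.** The set $\{(p,q):p\succ q\}$ is open in $\mathcal D(O)^2$.
- **(A3) Responsiveness.** Let $p'$ arise from $p$ by moving positive probability from $a$ to some $b\triangleright a$. Suppose that $q(o)>0$ for some $o$ with $b\trianglerighteq o\trianglerighteq a$. Then $p\succsim q$ implies $p'\succ q$. Equivalently, $q\succsim p'$ implies $q\succ p$.

Intuitively, (A1) excludes hidden utilities: only the order among the outcomes that can occur matters. Axiom (A2) makes strict comparisons robust to small modeling errors. Axiom (A3), modeled on May's (1952) condition for majority voting, says that a tie is broken by any improvement across an outcome that the rival lottery can produce.

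**Problem 1.** Determine the rules that satisfy (A1)–(A3) and have the minimax property. For these rules, determine whether stochastic games have equilibria and how hard they are to synthesize.

## 4 Main Results

### 4.1 Self-Consistent Ranks

Set $\phi(o,o')=1$ if $o\triangleright o'$, $\phi(o,o')=-1$ if $o'\triangleright o$, and $\phi(o,o')=0$ otherwise. Extend $\phi$ bilinearly to $\mathbb R^O$. It is skew-symmetric, so $\phi(x,x)=0$.

**Definition 5 (Pairwise comparison).** The *pairwise comparison rule* sets $p\succ q$ if and only if $\phi(p,q)>0$. A profile with lottery $x$ is an *$\varepsilon$-equilibrium* if
$$\phi(\mu(\pi_1',\pi_2),x)\le\varepsilon\quad\text{and}\quad\phi(\mu(\pi_1,\pi_2'),x)\ge-\varepsilon\qquad\text{for all }\pi_1',\pi_2'.$$

**Definition 6 (Rank).** The ranks of an outcome $o$ relative to a lottery $x$ are
$$\mathsf{rank}_{1,x}(o)=\tfrac12\big(1-\phi(o,x)\big),\qquad \mathsf{rank}_{2,x}(o)=\tfrac12\big(1+\phi(o,x)\big).$$

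Thus $\mathsf{rank}_{i,x}(o)$ is the probability that player $i$ prefers a draw from $x$ to $o$, with equal and incomparable draws counting one half. Smaller ranks are better, and the two ranks always sum to one.

**Proposition 1.** *Pairwise comparison satisfies (A1)–(A3). Under this rule, a profile with lottery $x$ is an equilibrium if and only if each player's strategy keeps that player's expected rank relative to $x$ at most $1/2$ against every strategy of the opponent.*

*Proof.* Axioms (A1) and (A2) are immediate. If $b\triangleright a$, transitivity gives $\phi(b,o)\ge\phi(a,o)$ for all $o$, with strict inequality when $b\trianglerighteq o\trianglerighteq a$. This proves (A3). The expected ranks under a lottery $y$ are $\frac12(1\mp\phi(y,x))$, so the last condition restates Definition 3. ∎

An equilibrium is therefore a saddle point of the constant-sum game defined by its own lottery. To find one, we solve these scalar games in a way that varies continuously with the lottery.

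**Lemma 1.** *Let $n=|O|$ and $\eta\in(0,1)$. To each $x\in\mathcal D(O)$ one can assign a profile $\pi^x$, with lottery $g(x)$, such that the following hold.*

1. *The map $g$ is $O(n/\eta)$-Lipschitz for the $\ell_1$ norm.*
2. *If $|\phi(o,g(x))-\phi(o,x)|\le\eta$ for all $o$, then $\pi^x$ is a $3\eta$-equilibrium.*
3. *In acyclic games, $\pi^x$ and $g(x)$ are computable in time polynomial in the sizes of the game and of $x$, and in $\log(1/\eta)$.*

*Proof.* Let $h=1/\lceil6/\eta\rceil$, and take the standard (Freudenthal) triangulation of $[-1,1]^O$ with grid spacing $h$. For each vertex $v$, use (F1) to fix $h$-optimal strategies $\pi_1^v,\pi_2^v$ in the zero-sum game where P1 receives $v(o)$ at outcome $o$. Write $u=\phi(\cdot,x)$ in barycentric coordinates as $\sum_v\lambda_vv$. Under $\pi^x$, each player independently draws $v$ with probability $\lambda_v$ and follows the corresponding strategy. Then
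$$g(x)=\sum_{v,v'}\lambda_v\lambda_{v'}\,\mu(\pi_1^v,\pi_2^{v'}).$$

(1) The weights $\lambda_v$ are the gaps between the sorted fractional parts of $u/h$. So $\lambda$ is $(2n/h)$-Lipschitz in $x$, and $g$ is $(4n/h)$-Lipschitz.

(2) Each vertex used is within $h$ of $u$ in every coordinate, so its strategies are $3h$-optimal for $u$. The same holds for their mixtures. Hence no deviation gains more than $6h\le\eta$ in the payoff $u$. If a deviation of P1 yields $y$, then
$$\phi(y,g(x))=\phi(y-g(x),g(x))\le\phi(y-g(x),x)+2\eta\le3\eta.$$
The argument for P2 is symmetric.

(3) At most $n+1$ vertices are used. We compute their strategies by a fixed backward induction, solving one linear program per state and rounding values to $O(\log(|S|/h))$ bits. Forward propagation gives the lotteries. ∎

**Theorem 1.** *Under pairwise comparison, every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$, and every terminating game has an equilibrium.*

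*Proof.* By Brouwer's theorem, the map $g$ of Lemma 1 has a fixed point. This gives a $3\eta$-equilibrium for every $\eta$.

Now let the game be terminating. The space of profiles is compact in the product topology. The probability of not terminating within $t$ steps is continuous on this space and decreases to zero, uniformly by Dini's theorem. So $\mu$ is continuous, and any limit point of $\varepsilon$-equilibria as $\varepsilon\to0$ is an equilibrium. ∎

### 4.2 Uniqueness of the Comparison Rule

In this subsection, we fix a rule that satisfies (A1)–(A3) and has the minimax property, and we show that it is pairwise comparison. We first use games to extract a linear functional at each lottery. We then use ordinality to identify these functionals.

Let $\hat O$ be $O$ with a new greatest element $\top$ and a new least element $\bot$. Every outcome lies between them, so (A3) always applies to a move from $\bot$ to $\top$. A vector $u\in\mathbb R^{\hat O}$ is *normalized at $x$* if
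$$u\cdot x=0,\qquad u(\top)-u(\bot)=1,\qquad u(\bot)\le u(o)\le u(\top)\ \text{ for all }o.$$
Such vectors lie in $[-1,1]^{\hat O}$. Several steps below have a mirror image, obtained by reversing $\triangleright$ and $\succ$ and exchanging the players. We prove only one of each pair.

**Lemma 2.** *Let $x\in\mathcal D(\hat O)$ have full support, and let $r=\min_o x(o)/(|O|+1)$. There is a vector $u_x$, normalized at $x$, such that for every lottery $y$ with $\|y-x\|_\infty\le r$,*
$$y\succ x\iff u_x\cdot y>0,\qquad x\succ y\iff u_x\cdot y<0.$$

*Proof.* For $\xi\in[-r,r]^O$ and $\theta\in[0,1]^O$, define the full-support lottery
$$L(\xi,\theta)=x+\sum_{o\in O}\xi_o\big(o-\theta_o\top-(1-\theta_o)\bot\big).$$
Here $\xi_o$ is an amount of $o$ that is bought and $\theta_o$ is its price. The map $L$ is affine in each argument. It therefore describes a one-shot game whose actions are the vertices of the two cubes.

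Let P1 choose $\xi$ and P2 choose $\theta$, and take an equilibrium $(\xi,\theta)$. Suppose that $\xi_o>0$. Raising $\theta_o$ moves probability from $\top$ to $\bot$, which benefits P2 by (A3). So $\theta_o=1$. But then resetting $\xi_o$ to zero moves probability from $o$ to $\top$, which benefits P1. Similarly, $\xi_o<0$ forces $\theta_o=0$, and then resetting $\xi_o$ moves probability from $\bot$ to $o$. Hence $\xi=0$, the equilibrium lottery is $x$, and
$$x\succsim L(\xi',\theta)\qquad\text{for all }\xi'.$$
The mirror argument, in which P2 buys and P1 sets prices, gives $\theta'$ with $L(\xi',\theta')\succsim x$ for all $\xi'$.

If $\theta\ne\theta'$, choose $\xi'$ with $\xi'\cdot(\theta'-\theta)>0$. Then $L(\xi',\theta)$ arises from $L(\xi',\theta')$ by a move from $\bot$ to $\top$. By (A3), $L(\xi',\theta)\succ x$, a contradiction. So $\theta=\theta'$, and every $L(\xi',\theta)$ is tied with $x$.

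Extend $\theta$ by $\theta_\top=1$ and $\theta_\bot=0$, and put $u_x(o)=\theta_o-\theta\cdot x$. Each $y$ in the statement equals $L(\xi',\theta)+(u_x\cdot y)(\top-\bot)$, where $\xi'$ is the restriction of $y-x$ to $O$. The lemma follows from (A3). ∎

We now extend this local description to all lotteries. A *price vector* at $x$ is a vector $u$, normalized at $x$, such that for all $y\in\mathcal D(\hat O)$,
$$u\cdot y>0\ \Rightarrow\ y\succsim x,\qquad u\cdot y<0\ \Rightarrow\ x\succsim y.\tag{1}$$
A lottery is *anchored* if it gives positive probability to both $\top$ and $\bot$.

**Lemma 3.** *Every $x\in\mathcal D(\hat O)\setminus\{\top,\bot\}$ has a unique price vector $u_x$, and the following hold.*

1. *$u_x(\bot)<0<u_x(\top)$.*
2. *If $y\succ x$ then $u_x\cdot y>0$, and if $x\succ y$ then $u_x\cdot y<0$. Both converses hold when $y$ is anchored.*
3. *The map $x\mapsto u_x$ is continuous. It is preserved by order embeddings $O\to O'$, extended to fix $\top$ and $\bot$.*

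*Proof.* *Existence.* First let $x$ and $y$ have full support, with $u_x\cdot y>0$ for the vector of Lemma 2. Put $x_t=(1-t)x+ty$. The radius in Lemma 2 is bounded below on this segment. So there is $\delta>0$ such that, whenever $0<t'-t\le\delta$, the lemma applies at both $x_t$ and $x_{t'}$ and gives
$$u_{x_t}\cdot(y-x)>0\iff x_{t'}\succ x_t\iff u_{x_{t'}}\cdot(y-x)>0.$$
The left side holds at $t=0$, hence for all $t$. Thus every $x_t$ with $t>0$ is strictly preferred to some other point of the segment. Consider the game in which P1 has one action and P2 chooses between $x$ and $y$. Its equilibrium lottery can only be $x$, so $y\succsim x$. With the mirror image, this proves (1) for full-support lotteries.

For general $x$, take full-support lotteries $x_k\to x$ such that $u_{x_k}$ converges to some $u$. Approximate $y$ by full-support lotteries as well. Since $\succsim$ is closed by (A2), $u$ is a price vector at $x$.

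Now let $u$ be any price vector at $x$.

(1) Move the probability of $x$ to $\top$, one outcome at a time. Repeated use of (A3) gives $\top\succ x$. By (A2), some anchored $y$ satisfies $y\succ x$. If $u(\top)\le0$, then $u\cdot y\le-y(\bot)<0$, contradicting (1). The mirror argument gives $u(\bot)<0$.

(2) If $y\succ x$, then $(1-t)y+t\bot\succ x$ for small $t>0$. By (1), this lottery has nonnegative price, so $u\cdot y>0$. Conversely, let $y$ be anchored with $u\cdot y>0$. For small $t>0$, (1) gives $y-t(\top-\bot)\succsim x$, and (A3) gives $y\succ x$.

*Uniqueness.* By parts 1 and 2, $u$ takes both signs on full-support lotteries, and the rule determines its zero set among them. This fixes $u$ up to a scalar, and normalization fixes the scalar.

(3) By (A2), a limit of price vectors is a price vector at the limit lottery. By (A1), a price vector in $\hat O'$ restricts to one in $\hat O$. Both claims follow from uniqueness. ∎

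Lemma 3 describes a comparison of $x$ with $y$ through either $u_x$ or $u_y$. The two descriptions must agree, and this restricts how $u_x$ can depend on $x$.

**Lemma 4.** *Let $x,x'\in\mathcal D(O)$ and $x''=(x+x')/2$.*

1. *The vectors $u_x$ and $u_{x'}$ agree on $\top$ and $\bot$.*
2. *Let $o\in O$ be comparable with every outcome. If $x(o)=x'(o)=0$, and $x$ and $x'$ give the same probability to the outcomes below $o$, then $u_x(o)=u_{x'}(o)$.*
3. *If $z\in\mathcal D(O)$ and $u_x\cdot z=u_{x'}\cdot z$, then $u_{x''}\cdot z$ has the same value.*

*Proof.* (1, 2) Let $X=\{\top,\bot\}$ for part 1 and $X=\{\top,o,\bot\}$ for part 2. Let $y$ have support $X$. By Lemma 3(3), the price $u_y(o')$ of an outcome $o'\notin X$ depends only on its position relative to $X$. Hence $u_y\cdot x=u_y\cdot x'$. By Lemma 3(2) and (1),
$$u_x\cdot y>0\ \Rightarrow\ y\succ x\ \Rightarrow\ u_y\cdot x'=u_y\cdot x<0\ \Rightarrow\ y\succsim x'\ \Rightarrow\ u_{x'}\cdot y\ge0.$$
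Likewise, $u_x\cdot y<0$ implies $u_{x'}\cdot y\le0$. Since $u_x$ changes sign on the lotteries with support $X$, the vector $u_{x'}$ vanishes on its zero set there. So the two vectors are proportional on $X$, and normalization makes them equal on $X$.

(3) Suppose that $u_x\cdot z<\gamma<u_{x''}\cdot z$ for some $\gamma$; the other case is its mirror image. The three price vectors share a positive value at $\top$ and a negative value at $\bot$. So for small $t>0$, we can complete $tz$ with probability on $\top$ and $\bot$ to an anchored lottery $y$ such that
$$u\cdot y=t\,(u\cdot z-\gamma)\qquad\text{for }u\in\{u_x,u_{x'},u_{x''}\}.$$
Then $x\succ y$, $x'\succ y$ and $y\succ x''$. By Lemma 3(2), the linear function $u_y$ is positive at $x$ and $x'$ and negative at their midpoint. This is impossible. ∎

**Lemma 5.** *For every $o\in O$, the map $x\mapsto u_x(o)$ is affine on $\mathcal D(O)$.*

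*Proof.* *Step 1: outcomes of probability zero in a chain.* In a chain of three outcomes, put probability $a$ on the lowest and $1-a$ on the highest. Let $W(a)$ be the price of the middle outcome. The function $W$ is continuous. By Lemmas 4(2) and 3(3), $W(a)$ is also the price of any outcome that has probability zero, is comparable with all others, has outcomes on both sides, and has probability $a$ below it.

On a chain $o_5\triangleright\dots\triangleright o_1$, define for $0\le a\le b\le1$
$$x(a,b)=a\,o_1+(b-a)\,o_3+(1-b)\,o_5.$$
At this lottery, $o_2$ and $o_4$ have prices $W(a)$ and $W(b)$.

Let $a<b$, and take a full-support lottery $y$ of price zero. By Lemma 3(2), $y\succsim x(a,b)$. By (A3), moving some probability from $o_2$ to $o_4$ makes this preference strict, and hence makes the price positive. So $W$ is strictly increasing.

For an interval $I=[a,a']$ with $a<a'$, put
$$s(I)=\frac{W\big((a+a')/2\big)-W(a)}{W(a')-W(a)}.$$
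Let $J=[b',b]$ with $a'\le b'<b$. Let $z$ mix $o_2$ and $o_4$ with weights proportional to $1/(W(a')-W(a))$ and $1/(W(b)-W(b'))$. Then $z$ has the same price at $x(a,b)$ and at $x(a',b')$. By Lemma 4(3), it has this price at their midpoint too, which says that
$$s(I)+s(J)=1.$$
Every interval other than $[0,1]$ is one of three intervals with disjoint interiors. The three resulting equations force $s=1/2$. By continuity, $W$ is affine.

*Step 2: arbitrary outcomes.* Let $x,x'\in\mathcal D(O)$. By continuity, it suffices to show that the price of $o$ at their midpoint is the average of $u_x(o)$ and $u_{x'}(o)$. If these two prices are equal, this is Lemma 4(3). So assume that $u_x(o)<u_{x'}(o)$.

Place a new chain $c_3\triangleright c_2\triangleright c_1$ above all of $O$, and set
$$x_t=(1-t)x+t\,c_1,\qquad x_t'=(1-t)x'+t\,c_3.$$
For small $t>0$, the price of $o$ is still lower at $x_t$ than at $x'_t$. The price of $c_2$ is higher at $x_t$, because $W(1)>W(1-t)$. Hence some mixture of $o$ and $c_2$ with positive weights has the same price at both lotteries. By Lemma 4(3), it has that price at their midpoint. By Step 1, the price of $c_2$ at the midpoint is the average of its two prices. The same therefore holds for $o$. Let $t\to0$. ∎

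**Theorem 2.** *Pairwise comparison is the only rule that satisfies (A1)–(A3) and has the minimax property. The same holds among rules that are defined only on chains.*

*Proof.* Pairwise comparison has these properties by Proposition 1 and Theorem 1. For any rule with these properties, Lemma 5 gives
$$u_x(o)=\sum_{o'}x(o')\,u_{o'}(o)\qquad\text{for }x\in\mathcal D(O),\ o\in O.$$
Normalization gives $u_o(o)=0$. For $o\neq o'$, Lemma 3(3) shows that $u_{o'}(o)$ is one of three constants $\gamma_+,\gamma_-,\gamma_0$, according as $o$ is above, below or incomparable with $o'$.

Apply $u_x\cdot x=0$ to the uniform lottery on two outcomes. A comparable pair gives $\gamma_-=-\gamma_+$, and an incomparable pair gives $\gamma_0=0$. Axiom (A3) and Lemma 3(2) give $\gamma_+>0$. Thus
$$u_x\cdot y=\gamma_+\,\phi(y,x)\qquad\text{for all }x,y\in\mathcal D(O).$$

By Lemma 3(2), $y\succ x$ implies $\phi(y,x)>0$. Conversely, let $\phi(y,x)>0$. Then there are outcomes $b\triangleright a$ with $y(b)>0$ and $x(a)>0$. For small $t>0$, (1) gives $y-t(b-a)\succsim x$, and (A3) gives $y\succ x$. By (A1), these comparisons are the same in $O$ as in $\hat O$.

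If $O$ is a chain, every ordered set used in the proof is a chain. This proves the second statement. ∎

Theorem 2 needs ordinality, responsiveness and the minimax property. Comparing the expected values of the layer rank in Example 1 violates only (A1). The empty relation violates only (A3). Finally, let $\psi(p,q)=\sum_o p(o)e^{\phi(o,q)}$, and set $p\succ q$ if $\psi(p,q)>\psi(q,p)$. This rule satisfies (A1)–(A3). On a chain of three outcomes, it strictly prefers the even mixture of the extremes to the middle outcome, so it is not pairwise comparison.

### 4.3 Opposite Preferences Contain All Bimatrix Games

Each equilibrium solves a constant-sum game, but different equilibria may solve different ones. We show that this leaves room for every two-player interaction. The proof uses the familiar splitting of a game into a common-interest part and a zero-sum part (see Kalai and Kalai 2013).

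**Theorem 3.** *Let $(U,V)$ be an $N\times N$ bimatrix game with payoffs in $[0,1]$. There is a one-shot game with the same actions, $O(N^2)$ outcomes and no chain of three outcomes, with the following property. For every $\varepsilon\ge0$, its $\varepsilon/16$-equilibria under pairwise comparison are exactly the $\varepsilon$-Nash equilibria of $(U,V)$. For rational payoffs, it can be constructed in polynomial time.*

*Proof.* Put $K_{ij}=(U_{ij}+V_{ij})/2$ and $D_{ij}=(U_{ij}-V_{ij}+1)/2$. Both lie in $[0,1]$.

For each column $j$, introduce an outcome $y_j$. For each row $i$, define a lottery $x_i$ by drawing $t$ uniformly from $[0,1]$ and returning the outcome $(i,\{j:K_{ij}\ge t\})$. This uses at most $N+1$ outcomes per row. Add three outcomes $a,b,c$. The only strict preferences are
$$a\triangleright b\qquad\text{and}\qquad(i,J)\triangleright y_j\ \text{ for }j\in J.$$
Then $\phi(x_i,y_j)=K_{ij}$. The action pair $(i,j)$ yields the lottery
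$$\tfrac14\big(x_i+y_j+b+D_{ij}\,a+(1-D_{ij})\,c\big).$$
For mixed actions $\alpha,\alpha'$ of P1 and $\beta,\beta'$ of P2, bilinearity gives
$$16\,\phi\big(\mu(\alpha',\beta'),\mu(\alpha,\beta)\big)=K(\alpha',\beta)-K(\alpha,\beta')+D(\alpha',\beta')-D(\alpha,\beta).$$
For $\beta'=\beta$, the right side is $U(\alpha',\beta)-U(\alpha,\beta)$. For $\alpha'=\alpha$, it is $-\big(V(\alpha,\beta')-V(\alpha,\beta)\big)$. So every deviation gains exactly one sixteenth of what it gains in $(U,V)$. ∎

### 4.4 Complexity of Synthesis

Theorem 3 uses simultaneous moves and incomparable outcomes. We now show that synthesis is hard without either. The first step is a bilinear form of the observation that dice can realize arbitrary patterns of wins (Moon and Moser 1967).

**Lemma 6.** *Let $\Omega$ be a skew-symmetric $k\times k$ matrix whose rows have $\ell_1$ norm at most $B>0$. There is an explicit affine map $\ell$ from $[-1,1]^k$ to the lotteries on a chain of $4k$ outcomes such that*
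$$\phi(\ell(z),\ell(z'))=\frac{z^{\mathsf T}\Omega z'}{36k^2B}.$$

*Proof.* Split the chain into $k$ consecutive blocks of four outcomes. Let $v_i$ and $v_i'$ be supported on block $i$, with entries $(1,-2,1,0)$ and $(0,1,-2,1)$ from worst to best. Let $\nu$ be the uniform lottery.

These vectors annihilate affine functions of the position in the chain. So they are $\phi$-orthogonal to $\nu$ and to the vectors of other blocks. A direct calculation gives $\phi(v'_i,v_i)=2$. Set
$$\ell(z)=\nu+\frac1{12k}\sum_i\Big(z_i\,v_i'+\frac{(\Omega z)_i}{B}\,v_i\Big).$$
Each entry of $\nu$ changes by at most $1/(4k)$, so $\ell(z)$ is a lottery. Moreover,
$$\phi(\ell(z),\ell(z'))=\frac{2}{144k^2B}\big(z\cdot\Omega z'-\Omega z\cdot z'\big),$$
and skew-symmetry gives the claim. ∎

**Theorem 4.** *Under pairwise comparison, computing an $\varepsilon$-equilibrium of an acyclic game is PPAD-complete. Hardness holds for inverse-polynomial $\varepsilon$, totally ordered outcomes, and turn-based games in which every play contains a single decision.*

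*Proof.* Membership follows from Lemma 1 and (F2).

For hardness, take an instance $(M,c)$ of (F3). The skew-symmetric part of $M$ will come from the interaction of P1's decisions with each other, and its symmetric part from P2's responses. Set
$$C=\lceil4m^2/\rho\rceil,\qquad\delta=1/\lceil14C/\rho\rceil,\qquad K=\tfrac12(M-M^{\mathsf T}),\qquad H=CI+M.$$
On vectors $z=(p,q,a,b)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R$, define the skew-symmetric form
$$z^{\mathsf T}\Omega z'=p^{\mathsf T}Kp'+p^{\mathsf T}H^{\mathsf T}q'-q^{\mathsf T}Hp'+C(ab'-ba').$$
Apply Lemma 6 with $k=2m+2$ and $B=3C$.

*The game.* Chance selects one of $2m$ states uniformly, and each player owns $m$ of them. The owner chooses a multiple $t$ of $\delta$, and the outcome is drawn from a lottery. Writing $e_i$ for the $i$-th unit vector:

- At P1's state $i$, the choice is $t\in[0,1]$, and the lottery is $\ell\big(te_i,\ 0,\ c_it/C-t^2/4,\ \tfrac1{2m}\big)$.
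- At P2's state $j$, the choice is $t\in[-1,1]$, and the lottery is $\ell\big(0,\ te_j,\ t^2,\ \tfrac1{2m}\big)$.

The game has polynomial size. Let $\varepsilon=\delta^2/(144m^2k^2B)$, and take an $\varepsilon$-equilibrium. Let $p_i$ and $q_j$ be the mean choices at the players' states. The equilibrium lottery is $\ell\big(\frac p{2m},\frac q{2m},\bar a,\frac1{2m}\big)$ for some $\bar a$.

*Local objectives.* By Lemma 6, a deviation at one state gains $1/(144m^2k^2B)$ times the increase in the expected value of
$$f_i(t)=t\,(Kp+H^{\mathsf T}q+c)_i-\tfrac C4t^2\quad\text{for P1},\qquad \tilde f_j(t)=t\,(Hp)_j-Ct^2\quad\text{for P2}.$$
So the mixed action at each state is within $\delta^2$ of the best available choice.

Let $p_i^*$ maximize $f_i$ on $[0,1]$. Then $f_i(p_i^*)-f_i(t)\ge\frac C4(t-p_i^*)^2$, with equality if $p_i^*$ is interior. Both endpoints are available, so some available choice loses at most $C\delta^2/4$. Jensen's inequality gives
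$$\tfrac C4(p_i-p_i^*)^2\le\delta^2+\tfrac C4\delta^2,$$
and hence $|p_i-p_i^*|\le2\delta$. The function $\tilde f_j$ is maximized at $q_j^*=(Hp)_j/(2C)\in[-1,1]$. The same argument gives $|q_j-q_j^*|\le2\delta$.

*Recovering a solution.* We have $f_i'(p_i^*)=(Kp+H^{\mathsf T}q+c)_i-\frac C2p_i^*$. Replacing $q$ by $q^*$ and $p^*$ by $p$ changes this by at most $5C\delta$. The result is the $i$-th entry of
$$Kp+\frac{H^{\mathsf T}Hp}{2C}+c-\frac C2p=Mp+c+\frac{M^{\mathsf T}Mp}{2C}.$$
Therefore $|f_i'(p_i^*)-(Mp+c)_i|\le m^2/(2C)+5C\delta$. Optimality of $p_i^*$ gives $f_i'(p_i^*)(t-p_i^*)\le0$ for all $t\in[0,1]$. It follows that
$$(Mp+c)_i\,(t-p_i)\le\frac{m^2}{2C}+5C\delta+2\delta(m+1)\le\rho.$$
So $p$ solves the instance of (F3). ∎

For any fixed utility, the games in this reduction are solved by picking the best action at each state. The difficulty lies entirely in finding a self-consistent rank.

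At fixed accuracy, the complexity depends on how incomplete the preferences are.

**Theorem 5.** *Under pairwise comparison, the following hold.*

1. *Let $G$ be an acyclic game with $n\ge2$ outcomes and width $w$, and let $\varepsilon\in(0,1)$. An $\varepsilon$-equilibrium can be computed in time $\mathrm{poly}(|G|)\cdot(n/\varepsilon)^{O(w/\varepsilon)}$.*
2. *Under the exponential time hypothesis for PPAD, there is a constant $\varepsilon>0$ for which no polynomial-time algorithm computes $\varepsilon$-equilibria of one-shot games of unrestricted width.*

*Proof.* Part 2 follows from Theorem 3 and (F4).

For part 1, use Dilworth's theorem to partition $O$ into $w$ chains in polynomial time. List the outcomes as $1,\dots,n$, chain by chain and in order within each chain. Let $F_x$ be the cumulative distribution function of $x$ in this list, and put $d(x,y)=\max_j|F_x(j)-F_y(j)|$. The outcomes below any $o$ form at most $w$ intervals of the list, as do those above it. Hence
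$$|\phi(o,x)-\phi(o,y)|\le4w\,d(x,y).$$
Take $g$ from Lemma 1 with $\eta=\varepsilon/3$, and let $k=\lceil12w/\eta\rceil$. It suffices to find $x$ with $d(x,g(x))\le3/k$.

We encode lotteries by $k$ quantiles. Given $y$, mix it with the uniform lottery, giving the latter weight $1/k$. Let $\tilde F:[0,n]\to[0,1]$ be the piecewise linear interpolation of the resulting distribution function. It is strictly increasing, with slope at most one. Define the continuous map
$$Q(y)=\big(\tilde F^{-1}(l/k)\big)_{l=1}^k\in[0,n]^k.$$
Conversely, for $t\in[0,n]^k$, let $R(t)$ be the lottery with
$$F_{R(t)}(j)=\frac1k\sum_{l=1}^k\min\big\{1,\max\{0,\,1-k(t_l-j)\}\big\}.$$
For $t=Q(y)$ and $j<n$, this value lies between $\tilde F(j)-1/k$ and $\tilde F(j+1/k)$. Hence $d(R(Q(y)),y)\le2/k$.

By Brouwer's theorem, $Q\circ g\circ R$ has a fixed point. At this point, the function $t\mapsto d(R(t),g(R(t)))$ is at most $2/k$. The function has Lipschitz constant $\mathrm{poly}(n/\varepsilon)$. So a grid on $[0,n]^k$ with $(n/\varepsilon)^{O(k)}$ points contains a point where it is at most $3/k$. We find such a point by enumeration, using Lemma 1(3). ∎

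## 5 Illustrative Example

We illustrate the results with two drones. Drone A carries two packages, and drone B intercepts it with probability $1/2$. If A escapes, it chooses one package to deliver intact, giving outcome $a_1$ or $a_2$. Otherwise, B chooses one package to destroy, giving outcome $b_1$ or $b_2$. The user states only that $a_1\triangleright b_1$ and $a_2\triangleright b_2$.

Let $\alpha$ and $\beta$ be the probabilities with which A and B choose package 1. Put $K(\alpha,\beta)=\alpha\beta+(1-\alpha)(1-\beta)$. Then
$$\phi\big(\mu(\alpha',\beta'),\mu(\alpha,\beta)\big)=\tfrac14\big(K(\alpha',\beta)-K(\alpha,\beta')\big).$$
Each drone gains by increasing $K$, although their preferences are exactly opposite. The equilibria are those of a coordination game: $(1,1)$, $(0,0)$ and $(\frac12,\frac12)$.

At $(1,1)$, drone A's ranks of $a_1,a_2,b_1,b_2$ are $\frac14,\frac12,\frac34,\frac12$. Drone A picks its smaller rank and B picks A's larger one, so the expected rank is $\frac12$, as Proposition 1 requires. Combining A's strategy from $(1,1)$ with B's strategy from $(0,0)$ does not give an equilibrium. Thus the two strategies cannot be synthesized independently, as they can in a zero-sum game.

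## 6 Conclusion

For players who are exactly opposed on lotteries, the minimax property singles out one ordinal, continuous and responsive comparison rule. This rule provides a constant-sum rank for every finite partial order, and exact equilibria in every terminating game. It does not provide the tractability of zero-sum games. Opposite incomplete preferences reproduce all bimatrix games, and approximate synthesis is PPAD-hard even for acyclic turn-based games.

We do not know whether a form of Theorem 2 holds without continuity. We also leave open whether turn-based games of unbounded width admit an approximation scheme, and whether the algorithmic upper bounds extend to games with cycles.
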